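\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{fullpage}
\newcommand{\inl}{\mathrm{in}}
\newcommand{\outl}{\mathrm{out}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}

\begin{document}
\title{Approximate Nash Equilibria of Attack and Defense Games on Networks with Two or Three Attacker Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Attack and Defense Games with Two or Three Attacker Types}
\institute{}
\maketitle

\begin{abstract}
We study attack and defense games on networks (Bloch et al.~\cite{BCD}) in which the attacker has a private type that fixes her points of entry and her values of the targets. With one type, a Nash equilibrium can be computed in polynomial time (Ka\'zmierowski and Dziubi\'nski~\cite{KD}). We determine how many types tractability survives. For quadratic protection costs and two types, we find an $\eps$-equilibrium in time polynomial in the size of the game and $\log(1/\eps)$. With three types the problem is PPAD-complete, already for $\eps$ of order $1/n^2$, where $n$ is the number of defenders. For convex costs made of two quadratic pieces, and $\eps$ given in binary, it is PPAD-complete with two types.
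\end{abstract}

\section{Introduction}

A country that inspects traffic in order to protect itself also protects the countries further along a smuggler's route. How much it should inspect depends on where the smuggler starts and on what she is after. Neither is usually known. The authorities may have a short list of suspected organizations, each with its own base and its own priorities, without knowing which of them will act.

Bloch, Chatterjee, and Dutta~\cite{BCD} model the case where the list has one entry. An attacker picks a target in a network and a path leading to it, while each node pays for a probability of intercepting her and cares only about attacks on itself. Ka\'zmierowski and Dziubi\'nski~\cite{KD} show that, for distinct target values and quadratic costs, a Nash equilibrium (NE) of this game can be found in time $O(n^4)$. They extend the method to other convex costs, provided that one equation for the attacker's payoff can be solved efficiently. Their algorithm rests on the fact that the attacked nodes form a tree, rooted at the attacker, along which her values increase. The tree depends on both her location and her values, which raises the question of how far tractability extends when the defenders are unsure of these.

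\paragraph{Our Contribution}
We let the attacker have one of $k$ types and locate the value of $k$ at which computing an $\eps$-NE becomes hard. In the table, $\eps$ is given in binary and all costs satisfy the assumption made in~\cite{KD} (Assumption~\ref{ass:cost} below).

\begin{center}
\begin{tabular}{l|c|c|c}
costs & one type & two types & three types\\ \hline
quadratic & \ polynomial~\cite{KD}\ \ & polynomial (Thm.~\ref{th:two}) & \ PPAD-complete (Thm.~\ref{th:three})\\
piecewise quadratic\ \ & polynomial~\cite{KD} & \ PPAD-complete (Thm.~\ref{th:general})\ \ & PPAD-complete
\end{tabular}
\end{center}

The lower bound for three types holds for $\eps=\Theta(1/n^2)$, for every fixed prior with full support, for identical defenders, and for values that all lie within a factor $1+1/n$ of each other. So the problem is hard even if the defenders are $99\%$ sure whom they face.

The thresholds have the following explanation. Protection bought against one type is an obstacle to the others, so it changes what other defenders must buy. With three types these influences can run in cycles, and the network can simulate a circuit with feedback. With two types, an undirected network has a potential that cannot decrease along any influence. This lets us compute all investments from two numbers, the payoffs of the two types. Quadratic costs provide enough monotonicity to find these numbers by nested bisection. Without that monotonicity, finding them is as hard as finding a Brouwer fixed point in the plane.

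\paragraph{Related Work}
The closest works are~\cite{BCD} and~\cite{KD}, both of which have one attacker with known location and values. The level equation of Lemma~\ref{lem:eq} is a version, for several types and approximate equilibria, of the indifference conditions of~\cite{BCD}. We know of no earlier algorithm or lower bound for this game with types that differ in both location and values.

Washburn and Wood~\cite{WW} solve a zero-sum interdiction game with a single inspector. Games with many self-interested defenders are studied, under other payoff structures, in~\cite{CCO,LSV,SHLUS}. Conitzer~\cite{Con} asks for the complexity of Bayes-Nash equilibria in security games with one defender and no network. Our reductions rely on the network and do not address that question.

We reduce from \textsc{Pure-Circuit}, due to Deligkas et al.~\cite{DFHM}, and from the two-dimensional fixed point problem of Mehta~\cite{Meh}. Membership in PPAD uses~\cite{EY}. The idea behind Algorithm~\ref{alg:inner}, solving a fixed point system on an undirected graph by repeatedly finding an extremal path between solved nodes, appears in work on Richman games~\cite{LLPSU} and on Lipschitz extensions~\cite{KRSS}.

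\section{The Model}

The \emph{defenders} $[n]=\{1,\dots,n\}$ are the nodes of an undirected graph $G$. The \emph{attacker} has type $a\in[k]$ with probability $\lambda_a>0$, and only she knows her type. Type $a$ has a set $N_a\subseteq[n]$ of \emph{entry nodes} and a value $b_{aj}>0$ for each defender $j$. Let $G_a$ be $G$ together with a node $0$ joined to all of $N_a$. We assume that each $G_a$ is connected.

Type $a$ chooses a distribution $\pi_a$ over simple paths in $G_a$ from $0$ to a defender. The last node $t(p)$ of a path $p$ is its target. Simultaneously, each defender $j$ chooses an interception probability $x_j\in[0,1]$ and pays $c_j(x_j)$. An attack along $p$ reaches its target with probability $\alpha(p,x)=\prod_i(1-x_i)$, where $i$ ranges over the defenders before $t(p)$ on $p$. If the target $j$ also fails to intercept it, the attacker gains $b_{aj}$ and defender $j$ loses $d_j>0$. Put
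\[
\omega_{aj}=\sum_{p:\,t(p)=j}\pi_a(p)\,\alpha(p,x),\qquad w_j=d_j\sum_a\lambda_a\omega_{aj}.
\]
Neither quantity depends on $x_j$. The payoffs of type $a$ and of defender $j$ are, respectively,
\begin{equation}\label{eq:payoffs}
\sum_j b_{aj}(1-x_j)\,\omega_{aj}\qquad\text{and}\qquad -(1-x_j)\,w_j-c_j(x_j).
\end{equation}
For $k=1$ this is the game of~\cite{BCD,KD}. We keep the assumption on costs made there.

\begin{assumption}\label{ass:cost}
Each $c_j$ is differentiable and strictly convex, with $c_j(0)=c_j'(0)=0$ and $c_j'(1)\ge d_j$.
\end{assumption}

Costs are \emph{quadratic} if $c_j(x)=x^2/2$ for all $j$, in which case Assumption~\ref{ass:cost} says that $d_j\le1$. They are \emph{piecewise quadratic} if each $c_j'$ is piecewise linear and given by the list of its pieces. The papers~\cite{BCD,KD} also assume that values are distinct. Our algorithm does not need this, and our hard instances satisfy it.

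\begin{definition}
A profile $(\pi,x)$ is an $\eps$-NE if no defender and no type of the attacker can gain more than $\eps$ by deviating.
\end{definition}

All input numbers, including $\eps\in(0,1)$, are rationals written in binary. We write $t^+=\max\{t,0\}$ and $\clip(t)=\min\{t^+,1\}$, and $s=t\pm\delta$ means $|s-t|\le\delta$.

\section{Properties of the Nash Equilibria}

\subsection{Weights and Levels}

Call $y_j=-\ln(1-x_j)$ the \emph{weight} of defender $j$. Given a starting level $u_a\in\mathbb R$, define the \emph{entry level} and the \emph{exit level} of type $a$ at $j$ by
\[
\inl_a(j)=u_a+\min_p\sum_{i\text{ before }j\text{ on }p}y_i,\qquad \outl_a(j)=\inl_a(j)+y_j,
\]
where $p$ ranges over paths from $0$ to $j$ in $G_a$ and $i$ over defenders. A minimizing path is a \emph{shortest path} of type $a$. With $\outl_a(0)=u_a$ we have
\begin{equation}\label{eq:bellman}
\inl_a(j)=\min\{\outl_a(h):\{h,j\}\in E(G_a)\}.
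\end{equation}
When all weights are positive and finite, the levels are the only solution of these shortest path equations. The largest probability with which type $a$ can reach $j$ is $A_a(j)=e^{u_a-\inl_a(j)}$. As a maximum of the products $\alpha(p,x)$, it is an $n$-Lipschitz function of $x$ in the maximum norm.

A \emph{compact profile} $(q,x)$ consists of $x$ and a distribution $q_a$ on $[n]$ for each type. It stands for a profile in which type $a$ attacks $j$ with probability $q_{aj}$ along a shortest path, so that $\omega_{aj}=q_{aj}A_a(j)$.

\begin{lemma}\label{lem:ppad}
For piecewise quadratic costs and any number of types, finding an $\eps$-NE is in PPAD.
\end{lemma}

\begin{proof}
Map a compact profile $(q,x)$ to $(q',x')$, where $x_j'=(c_j')^{-1}(w_j)$ is the best response of $j$, and $q_a'$ is the Euclidean projection of $q_a+v_a$ onto the simplex, with $v_{aj}=b_{aj}A_a(j)(1-x_j)$. This map takes a rational polytope to itself, is computable in polynomial time, and has Lipschitz constant $2^{\poly}$. For such maps, finding a point that moves by at most a given $\tau$ is in PPAD~\cite{EY}.

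At such a point defender $j$ can gain at most $c_j'(1)\tau$. For every distribution $z$ the projection satisfies $\langle q_a+v_a-q_a',z-q_a'\rangle\le0$, and hence $\langle v_a,z-q_a\rangle\le\tau(\sqrt2+\|v_a\|_2)$. A suitable $\tau$ of polynomial bit length therefore gives an $\eps$-NE. \qed
\end{proof}

\subsection{The Level Equation}

Both lower bounds use the fact that, in equilibrium, each defender invests just enough to stop being a strictly better target than the others.

\begin{lemma}\label{lem:eq}
Let costs be piecewise quadratic, let all $d_j=1$, and let all slopes of all $c_j'$ be at least $\mu\in(0,1]$. Let $(\pi,x)$ be a $\tau^2$-NE with $0<\tau\le\mu/6$, and let $U_a$ be the payoff of a best response of type $a$. Say that $a$ \emph{uses} $j$ if $\pi_a$ targets $j$ with probability greater than $\tau$.
\begin{enumerate}
\item[(a)] $|x_j-(c_j')^{-1}(w_j)|\le\tau\sqrt{2/\mu}$. If no type uses $j$, then $x_j\le3\tau/\mu$.
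\item[(b)] If $a$ uses $j$, then $b_{aj}A_a(j)(1-x_j)\ge U_a-\tau$.
\item[(c)] Suppose that all $U_a\ge1/3$, and take $u_a=\ln U_a$. Then all weights are finite and
\begin{equation}\label{eq:level}
0\le y_j-\max_a\big(\ln b_{aj}-\inl_a(j)\big)^+\le6\tau/\mu .
\end{equation}
Moreover, if $a$ uses $j$, then $y_j\le\ln b_{aj}-\inl_a(j)+6\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The payoff of $j$ is $\mu$-strongly concave in $x_j$ and stationary at $x_j^*=(c_j')^{-1}(w_j)$, so $\mu(x_j-x_j^*)^2/2\le\tau^2$. If no type uses $j$, then $w_j\le\tau$ and $x_j^*\le\tau/\mu$.

(b) Otherwise type $a$ would gain more than $\tau^2$ by switching to a best response.

(c) If $a$ uses $j$, then (b) gives $b_{aj}A_a(j)(1-x_j)\ge U_a(1-3\tau)$. Take logarithms and use $-\ln(1-t)\le2t$ on $[0,1/2]$ to get the last claim. If no type uses $j$, then $y_j\le6\tau/\mu$ by (a). This proves finiteness and the upper bound in~\eqref{eq:level}. The lower bound follows from $y_j\ge0$ and $b_{aj}A_a(j)(1-x_j)\le U_a$. \qed
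\end{proof}

\section{Computation of a NE for Two Types}\label{sec:two}

\begin{theorem}\label{th:two}
For two types and quadratic costs satisfying Assumption~\ref{ass:cost}, an $\eps$-NE can be computed in time polynomial in the size of the game and $\log(1/\eps)$.
\end{theorem}

We first solve a perturbed level equation for given starting levels $u=(u_1,u_2)$. We then attach attack probabilities to the solution, and search for a point $u$ at which the probabilities of each type sum to one.

By rescaling the values and $\eps$, assume that all $b_{aj}\le1$. Choose a rational $\eta\in(0,1/2)$ and an integer $R$ such that
\begin{equation}\label{eq:eta}
R\ge2+\ln(1/\eta)+\max_{a,j}\ln(1/b_{aj}),\qquad(4R+3)\eta\le\eps/2 .
\end{equation}
This is possible with $R$ and the bit length of $\eta$ polynomial in the input size. Fix rationals $B_a(j)\le0$ within $\eta$ of $\ln b_{aj}$, and write $r_a(j)=B_a(j)-\inl_a(j)$.

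\subsection{Balanced Weights}

\begin{definition}
A weight vector $y$ is \emph{balanced for} $u\in\mathbb R^2$ if, for every $j$,
\begin{equation}\label{eq:bal}
y_j=\max\Big\{\eta,\ \frac{r_1(j)}{1+\eta},\ \frac{r_2(j)}{1+\eta}\Big\}.
\end{equation}
\end{definition}

The right-hand side is continuous and bounded on $y\ge0$, so a balanced vector exists by Brouwer's theorem. Fix one, and define the \emph{potential} $S(j)=\inl_1(j)+y_j+\inl_2(j)$.

\begin{observation}\label{obs:pot}
The potential is nondecreasing along the defenders of any shortest path of either type.
\end{observation}

Indeed, let $h$ directly precede $j$ on a shortest path of type 1. Then $\outl_1(h)=\inl_1(j)$. Type 2 can cross the same edge backwards, so $\inl_2(h)\le\outl_2(j)$. Adding the two gives $S(h)\le S(j)$. The other case is symmetric.

Substitute $\inl_2(j)=S(j)-\inl_1(j)-y_j$ into~\eqref{eq:bal}. The inequality $y_j\ge r_2(j)/(1+\eta)$ becomes $y_j\ge(B_2(j)-S(j)+\inl_1(j))/\eta$, and one is tight exactly when the other is. Hence
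\begin{equation}\label{eq:f}
\outl_1(j)=f_j\big(\inl_1(j),S(j)\big),\quad\text{where}\quad
f_j(t,\sigma)=t+\max\Big\{\eta,\ \frac{B_1(j)-t}{1+\eta},\ \frac{B_2(j)-\sigma+t}{\eta}\Big\}.
\end{equation}
The function $f_j$ is strictly increasing in $t$, nonincreasing in $\sigma$, and greater than $t$.

Suppose that the exit levels are known on a set $K$ that contains $0$ but not every defender. For $\sigma\in\mathbb R$ and a path $(h,j_1,\dots,j_m)$ in $G_1$ with $h\in K$ and $j_1,\dots,j_m\notin K$, start from $\outl_1(h)$ and apply $f_{j_1}(\cdot,\sigma),\dots,f_{j_m}(\cdot,\sigma)$ in turn. Let $L^\sigma(j)$ be the least result over such paths ending at $j$. Dijkstra's algorithm computes these labels. Define
\begin{equation}\label{eq:g}
g_K(\sigma)=\min\big\{L^\sigma(j)+\outl_2(h):\ j\notin K,\ h\in K,\ \{h,j\}\in E(G_2)\big\}-\sigma .
\end{equation}
This function is finite, because $G_1$ and $G_2$ are connected, and it is strictly decreasing.

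\begin{algorithm}[H]
\caption{Finding the balanced vector for $u$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE $K=\{0\}$, $\outl_1(0)=u_1$, $\outl_2(0)=u_2$
\WHILE{some defender is not in $K$}
\STATE find the root $\sigma$ of $g_K$ and a pair $(j,h)$ attaining the minimum in~\eqref{eq:g} at $\sigma$
\STATE set $\outl_1(j)=L^\sigma(j)$ and solve $f_j(t,\sigma)=\outl_1(j)$ for $t$
\STATE set $y_j=\outl_1(j)-t$ and $\outl_2(j)=\outl_2(h)+y_j$, and add $j$ to $K$
\ENDWHILE
\RETURN $y$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:unique}
For every $u$ there is exactly one balanced vector $y(u)$, and Algorithm~\ref{alg:inner} returns it. Each root found in line 3 is the potential of a defender.
\end{lemma}

\begin{proof}
Take any balanced vector, and suppose that the levels computed on $K$ agree with its levels. Let $\sigma=\min_{j\notin K}S(j)$. We show that $g_K(\sigma)=0$.

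For $j\notin K$ and $t\ge\inl_1(j)$ we have $f_j(t,\sigma)\ge f_j(\inl_1(j),S(j))=\outl_1(j)$. Induction along a path, using~\eqref{eq:bellman}, gives $L^\sigma(j)\ge\outl_1(j)$. So every pair $(j,h)$ in~\eqref{eq:g} satisfies
\begin{equation}\label{eq:chain}
L^\sigma(j)+\outl_2(h)\ \ge\ \outl_1(j)+\inl_2(j)\ =\ S(j)\ \ge\ \sigma .
\end{equation}
Now take a shortest path of type 2 to a node outside $K$ of potential $\sigma$. Let $j$ be its first node outside $K$, and let $h$ be the node before $j$. Then $\outl_2(h)=\inl_2(j)$, and $S(j)=\sigma$ by Observation~\ref{obs:pot}. By the same observation, all nodes outside $K$ on a shortest path of type 1 to $j$ have potential $\sigma$. Applying~\eqref{eq:f} along this path, from its last node in $K$ onwards, gives $L^\sigma(j)\le\outl_1(j)$. So~\eqref{eq:chain} is tight for this pair, and $g_K(\sigma)=0$.

Thus line 3 finds this $\sigma$, and~\eqref{eq:chain} is tight for whichever pair it selects. For that pair, $L^\sigma(j)=\outl_1(j)$, $\outl_2(h)=\inl_2(j)$ and $S(j)=\sigma$. By~\eqref{eq:f}, line 4 finds $t=\inl_1(j)$, so the values computed for $j$ are correct. By induction, the output equals the balanced vector we took. That vector was arbitrary, so it is unique. \qed
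\end{proof}

\begin{lemma}\label{lem:lip}
The vector $y(u)$ and its levels are $2^{\poly}$-Lipschitz functions of $u$. For rational $u$ they can be computed in polynomial time.
\end{lemma}

\begin{proof}
Choose which term attains each minimum in~\eqref{eq:bellman} and each maximum in~\eqref{eq:bal}. The solutions $(u,y,\inl)$ consistent with this choice form a polyhedron with a description of polynomial size. By Lemma~\ref{lem:unique}, projection to $u$ is injective on the polyhedron, and hence on its affine hull. By Cramer's rule, $(y,\inl)$ is there an affine function of $u$ whose coefficients have polynomial bit length. The finitely many projections are closed convex sets covering $\mathbb R^2$, which gives the Lipschitz bound.

For rational $u$ it follows that all levels and potentials have polynomial bit length. The root in line 3 can therefore be found exactly, by bisection followed by continued fractions. Each evaluation of $g_K$ is one run of Dijkstra's algorithm, in which every label results from at most $n$ affine maps of polynomial size. \qed
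\end{proof}

From now on, levels and the numbers $r_a(j)$ and $A_a(j)$ refer to $y(u)$.

\begin{lemma}\label{lem:mono}
For fixed $u_1$ and every $j$, $r_1(j)$ is nondecreasing and $r_2(j)$ is nonincreasing in $u_2$.
\end{lemma}

\begin{proof}
Define a map $\Phi_u$ on vectors $\ell=(\ell_a(j))\in\mathbb R^{2n}$. Put $\ell_a(0)=u_a$, let $t_a(j)$ be the minimum of $\ell_a$ over the neighbours of $j$ in $G_a$, and set
\[
\Phi_u(\ell)_a(j)=t_a(j)+\max\Big\{\eta,\ \frac{B_1(j)-t_1(j)}{1+\eta},\ \frac{B_2(j)-t_2(j)}{1+\eta}\Big\}.
\]
By Lemma~\ref{lem:unique}, its only fixed point is the vector of exit levels of $y(u)$. Write $\ell\preceq\ell'$ if $\ell_1\ge\ell_1'$ and $\ell_2\le\ell_2'$ coordinatewise. The displayed expression is nondecreasing in $t_a(j)$ and nonincreasing in $t_{3-a}(j)$. So $\Phi_u(\ell)$ is $\preceq$-monotone in $\ell$ and in $u_2$.

Let $u'=(u_1,u_2')$ with $u_2'\ge u_2$, and iterate $\Phi_{u'}$ from the fixed point of $\Phi_u$. The iterates are $\preceq$-increasing. They satisfy $\ell_a\ge u_a$, so the maximum in the display stays bounded. By induction on the distance from $0$ in $G_a$, every coordinate is then bounded above. Hence the iterates converge to the fixed point of $\Phi_{u'}$. So the levels of type 1 weakly fall and those of type 2 weakly rise. \qed
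\end{proof}

\subsection{Attack Probabilities}

We restrict $u$ to the box $[-R,1]\times[-2R,1]$, on which $r_1(j)\le R$ and $r_2(j)\le2R$. Put
\[
\rho_j=\max\{0,r_1(j),r_2(j)\},\qquad\hat x_j=1-e^{-\rho_j},\qquad\tilde d_j=(1-\eta)d_j .
\]
By~\eqref{eq:bal}, $|y_j-\rho_j|\le2R\eta$. Define
\[
\psi(r)=\begin{cases}0,&r\le0,\\ e^{-r}(1-e^{-r}),&0\le r\le\ln2,\\ 1/4,&r\ge\ln2,\end{cases}
\qquad\qquad\gamma_j=\clip\Big(\frac{r_2(j)-r_1(j)}{\eta}\Big).
\]
The function $\psi$ is nondecreasing. We attribute a part $m_j=\gamma_j\,\psi(r_2(j))\,e^{r_2(j)}$ of the investment $\hat x_j$ to type 2 and the rest to type 1, by setting
\begin{equation}\label{eq:q}
q_{1j}=\frac{\hat x_j-m_j}{\lambda_1\tilde d_jA_1(j)},\qquad
q_{2j}=\frac{m_j}{\lambda_2\tilde d_jA_2(j)},\qquad Q_a(u)=\sum_jq_{aj}.
\end{equation}
Number the types so that $\lambda_2\le1/2$. Then type 2 alone cannot induce an investment above $1/2$, and this is why making $\psi$ constant beyond $\ln 2$ is harmless.

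\begin{lemma}\label{lem:support}
Suppose that $Q_2(u)=1$.
\begin{enumerate}
\item[(a)] All $q_{aj}\ge0$, and $q_{aj}>0$ implies $r_a(j)\ge\rho_j-\eta$.
\item[(b)] If $u_1=1$, then $Q_1(u)=0$. If $u_1=-R$, then $Q_1(u)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Clearly $q_{2j}\ge0$, so $q_{2j}\le1$ and $m_j\le\lambda_2\tilde d_j\le1/2$. If $q_{2j}>0$, then $r_2(j)$ exceeds both $0$ and $r_1(j)$, so $r_2(j)=\rho_j$.

If $r_2(j)\le\ln2$, then $m_j=\gamma_j(1-e^{-r_2(j)^+})\le\hat x_j$. Otherwise $\hat x_j>1/2\ge m_j$. In both cases $q_{1j}\ge0$.

Suppose that $r_1(j)<\rho_j-\eta$. If $\rho_j=0$, then $\hat x_j=m_j=0$. If not, then $\rho_j=r_2(j)$ and $\gamma_j=1$. Here $r_2(j)>\ln2$ would give $m_j=e^{r_2(j)}/4>1/2$, so $r_2(j)\le\ln2$ and $m_j=\hat x_j$. In both cases $q_{1j}=0$.

(b) If $u_1=1$, then $r_1(j)\le-1<\rho_j-\eta$ for all $j$, and (a) applies. If $u_1=-R$, take $j\in N_1$. Then $A_1(j)=1$ and $r_1(j)=B_1(j)+R\ge\ln(1/\eta)$, so $\hat x_j\ge1-\eta\ge\tilde d_j$. Since $m_j\le\lambda_2\tilde d_j$, we get $q_{1j}\ge1$. \qed
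\end{proof}

\subsection{Finding the Starting Levels}

On the box, $y_j\le2R$ and so $A_a(j)\ge e^{-2Rn}$. By Lemma~\ref{lem:lip}, all quantities in~\eqref{eq:q} are therefore $2^{\poly}$-Lipschitz in $u$, and can be evaluated to $s$ bits in time polynomial in $s$ and the input size.

\begin{lemma}\label{lem:root}
For every $u_1\in[-R,1]$ there is exactly one $v(u_1)\in[-2R,1]$ with $Q_2(u_1,v(u_1))=1$. The function $v$ is $2^{\poly}$-Lipschitz and can be evaluated to $s$ bits in time polynomial in $s$ and the input size.
\end{lemma}

\begin{proof}
Since $e^{r_2(j)}/A_2(j)=e^{B_2(j)-u_2}$, we have $Q_2(u)=e^{-u_2}M(u)$, where
\[
M(u)=\sum_j\frac{\gamma_j\,\psi(r_2(j))\,e^{B_2(j)}}{\lambda_2\tilde d_j}.
\]
By Lemma~\ref{lem:mono}, $M$ is nonincreasing in $u_2$. So $M(u)-e^{u_2}$ decreases in $u_2$ at rate at least $e^{-2R}$. At $u_2=1$ we have $M=0$. At $u_2=-2R$, any $j\in N_2$ has $r_2(j)\ge R+1\ge r_1(j)+1$, so $\gamma_j=1$ and $q_{2j}\ge e^{R+1}/4>1$. Hence the root exists and is unique.

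The rate bound also gives $|u_2-v(u_1)|\le e^{2R}|M(u)-e^{u_2}|$. So the Lipschitz constant of $v$ is at most $e^{2R}$ times that of $M$, and $v$ can be approximated by bisection, stopping once $|M(u)-e^{u_2}|$ is small enough. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:two}]
The function $u_1\mapsto Q_1(u_1,v(u_1))$ is $2^{\poly}$-Lipschitz and can be evaluated to within $\eta/4$ in polynomial time. By Lemma~\ref{lem:support}(b), it is at least $1$ at $-R$ and equals $0$ at $1$. Run bisection, stopping when the computed value is within $\eta/2$ of $1$. Until then every comparison with $1$ is correct. So after polynomially many steps we obtain $u_1$ such that $u=(u_1,v(u_1))$ has $Q_2(u)=1$ and $|Q_1(u)-1|\le\eta$.

Consider the compact profile with distributions $q_1/Q_1$ and $q_2$, and with $x_j=1-e^{-y_j(u)}$. By~\eqref{eq:q}, $\hat x_j=\tilde d_j\sum_a\lambda_aq_{aj}A_a(j)$. Normalizing $q_1$ changes this sum by at most $\eta$, and so does replacing $\tilde d_j$ by $d_j$ afterwards. Also $|x_j-\hat x_j|\le|y_j-\rho_j|\le2R\eta$. Hence $|x_j-w_j|\le(2R+2)\eta$, and defender $j$ can gain only $(x_j-w_j)^2/2\le\eps/2$.

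The logarithm of the payoff of type $a$ from a shortest path to $j$ is $u_a+r_a(j)-y_j\pm\eta$. It is at most $u_a+(2R+1)\eta$ for every $j$. By Lemma~\ref{lem:support}(a), it is at least $u_a-(2R+2)\eta$ when $q_{aj}>0$. Payoffs are at most $1$, so type $a$ can gain at most $(4R+3)\eta\le\eps/2$.

Finally, the gains from best deviations are $\poly(n)$-Lipschitz functions of a compact profile. We output a rational compact profile within $\eps/\poly(n)$ of the one above, together with its shortest paths. \qed
\end{proof}

\section{Computational Complexity for Three Types}\label{sec:three}

\begin{theorem}\label{th:three}
Fix any rational prior $\lambda_1,\lambda_2,\lambda_3>0$. There is a constant $c>0$ such that finding a $(c/n^2)$-NE of a game with three types and quadratic costs is PPAD-complete. This holds even if all $d_j=1$ and the values $b_{aj}$ are distinct and within a factor $1+1/n$ of each other.
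\end{theorem}

\subsection{Inverter Systems}

An instance of \textsc{Pure-Circuit} is a set of variables and a set of gates, with each variable the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each variable. A NAND gate must output $0$ if both of its inputs are $1$, and $1$ if some input is $0$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and if the input is in $\{0,1\}$, then both outputs must equal it. Finding a solution is PPAD-complete~\cite[Corollary~2.2]{DFHM}.

An \emph{inverter system} has a set $V$ of at least two variables. Each $v\in V$ has a set $I(v)\subseteq V$ of one or two inputs and an offset $\theta_v\in\{1/2,3/2\}$. A solution is a vector $z$ with
\begin{equation}\label{eq:inv}
z_v=1-\clip(3m_v-\theta_v)\pm\tfrac16\quad\text{for all }v,\qquad\text{where }m_v=\min_{v'\in I(v)}z_{v'}.
\end{equation}

\begin{lemma}\label{lem:inv}
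Solving inverter systems is PPAD-hard.
\end{lemma}

\begin{proof}
Read $z_v\le1/6$ as $0$, $z_v\ge5/6$ as $1$, and anything else as $\bot$. For either offset, $m_v\le1/6$ forces $z_v\ge5/6$, and $m_v\ge5/6$ forces $z_v\le1/6$. So a variable with two inputs is a NAND gate, and a variable with one input negates it.

For a PURIFY gate, feed its input to two new variables with offsets $1/2$ and $3/2$, and negate each of them. If the input is at least $1/2$, the first new variable reads as $0$. If it is at most $1/2$, the second reads as $1$. An input that reads as $0$ or $1$ is copied to both outputs. \qed
\end{proof}

\subsection{The Network}

Every defender $j$ will have an \emph{owner}, which is a type, and a \emph{threshold} $T_j$. An $(a,T)$-\emph{supply} at a node is a new defender adjacent in $G$ to that node only. It has owner $a$ and threshold $T$, and it belongs to $N_a$. Its purpose is to deliver type $a$ to the node at level $T$, whatever her starting level is.

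Given an inverter system, create for each $v\in V$ a path $X_v^1,X_v^2,X_v^3,Y_v,Z_v$ of five \emph{core} nodes. For each $v'\in I(v)$, join $Z_{v'}$ to all of $X_v^1,X_v^2,X_v^3$. Assign owners, thresholds and supplies as follows.

\begin{center}
\begin{tabular}{c|c|c|l}
core node & \ owner\ \ & \ threshold\ \ & \ supplies at the node\\ \hline
$X_v^1$ & 1 & $7$ & \ $(2,0)$\\
$X_v^2,\ X_v^3$ & 1 & $7$ & \ none\\
$Y_v$ & 2 & $7-\theta_v$ & \ $(2,6-\theta_v)$ and $(3,0)$\\
$Z_v$ & 3 & $7$ & \ $(3,2)$ and $(1,0)$
\end{tabular}
\end{center}

The supplies are the only entry nodes. There are $n=10|V|$ defenders, and each $G_a$ is connected. Let all $d_j=1$, and put
\[
\kappa=\frac{\min_a\lambda_a}{200\,n},\qquad\tau=\frac{\kappa}{2100},\qquad\eps=\tau^2 .
\]
Choose distinct rational values with $\ln b_{aj}=\kappa T_j\pm\tau$ if $a$ owns $j$, and $\ln b_{aj}=-\kappa\pm\tau$ otherwise. They lie in $[0.9,2]$ and within a factor $e^{9\kappa}\le1+1/n$ of each other.

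Fix an $\eps$-NE. We apply Lemma~\ref{lem:eq} with $\mu=1$.

\begin{lemma}\label{lem:low}
For each type, $U_a\ge1/3$ and $u_a=\ln U_a<-8\kappa$.
\end{lemma}

\begin{proof}
Since $\sum_jw_j\le1$ and $|N_a|\ge2$, some $j\in N_a$ has $w_j\le1/2$. Then $x_j\le1/2+2\tau$, and attacking $j$ directly yields at least $1/3$.

Suppose that $u_a\ge-8\kappa$. If $a$ uses $j$, then Lemma~\ref{lem:eq}(c) gives $y_j\le15\kappa+7\tau$. So $w_j\le x_j+2\tau\le16\kappa$ and $\omega_{aj}\le16\kappa/\lambda_a$. If $a$ does not use $j$, then $\omega_{aj}\le\tau$. By~\eqref{eq:payoffs}, the payoff of type $a$ is at most $32n\kappa/\lambda_a\le0.16<U_a-\eps$, a contradiction. \qed
\end{proof}

\subsection{Equilibria Solve the System}

For the rest of this section, measure weights and levels in units of $\kappa$, and let $\delta=14\tau/\kappa=1/150$. A \emph{route} to a core node $j$ consists of a supply of the owner of $j$, followed by a path of core nodes ending at $j$. Its \emph{length} is the threshold of the supply plus the weights of the core nodes before $j$. Let $\ell(j)$ be the least length of a route to $j$.

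\begin{lemma}\label{lem:route}
Every core node satisfies $y_j=(T_j-\ell(j))^+\pm\delta$.
\end{lemma}

\begin{proof}
Every path of type $a$ starts with one of her supplies. By the lower bound in~\eqref{eq:level}, it leaves this supply at level at least $-\tau/\kappa$. So a type that does not own a node contributes $0$ to the maximum in~\eqref{eq:level}. Hence every node $j$, with owner $a$, has $y_j=(T_j-\inl_a(j))^+\pm\delta/2$.

At a supply, $\inl_a(j)=u_a<-8$, so $\outl_a(j)=T_j\pm\delta/2$. A path to a core node contains no second supply, because supplies are leaves of $G$. So at a core node, $\inl_a(j)=\ell(j)\pm\delta/2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:three}]
Membership in PPAD is Lemma~\ref{lem:ppad}. For hardness, write $y(j)$ for $y_j$, put $z_v=y(Z_v)-5$, and define $m_v$ as in~\eqref{eq:inv}. We apply Lemma~\ref{lem:route} repeatedly.

\emph{First bounds.} The supplies $(2,6-\theta_v)$ and $(3,2)$ give $y(Y_v)\ge1-\delta$ and $y(Z_v)\ge5-\delta$. A route to $Z_v$ starts with threshold $2$ or passes a $Y$-node, so $\ell(Z_v)\ge1-\delta$. Hence $-\delta\le z_v\le1+2\delta$.

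\emph{The $X$-nodes.} The routes through a single node $Z_{v'}$ with $v'\in I(v)$ give $\ell(X_v^i)\le5+m_v$. Every route to $X_v^i$ starts at a $Z$-node, and it first enters $\{X_v^1,X_v^2,X_v^3\}$ either from some $Z_{v'}$ with $v'\in I(v)$ or from $Y_v$. In the first case its length is at least $5+m_v$. In the second it is at least $6-2\delta\ge5+m_v-4\delta$. Therefore
\[
2-m_v-\delta\le y(X_v^i)\le2-m_v+5\delta,\qquad\text{and in particular}\quad y(X_v^i)\ge1-3\delta .
\]

\emph{The $Y$-nodes.} Exactly two routes to $Y_v$ avoid the $Z$-nodes. The direct one has length $6-\theta_v$, and the one through $X_v^1,X_v^2,X_v^3$ has length $6-3m_v\pm15\delta$. Any other route passes a $Z$-node, after starting at an $X$-node or with threshold at least $9/2$. Its length is at least $6-4\delta>6-\theta_v$. Therefore
\[
y(Y_v)=1+(3m_v-\theta_v)^+\pm16\delta .
\]

\emph{The $Z$-nodes.} There are routes to $Z_v$ of lengths $2$ and $y(Y_v)$. A route that neither starts with threshold $2$ nor passes $Y_v$ starts at another $Y$-node and enters $Z_v$ from an $X$-node. Its length is at least $2-4\delta$. So $\ell(Z_v)=\min\{2,y(Y_v)\}\pm4\delta$, and
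\[
z_v=2-\min\{2,y(Y_v)\}\pm5\delta=1-\clip(3m_v-\theta_v)\pm21\delta .
\]
Since $21\delta=0.14$, any rational vector within $10^{-3}$ of $z$ satisfies~\eqref{eq:inv}. Such a vector can be computed from $x$ in polynomial time. Lemma~\ref{lem:inv} completes the proof, with $c=(\min_a\lambda_a/420000)^2$. \qed
\end{proof}

\begin{remark}
One may prefer a model in which the types start at three undefended nodes of one common network and may cross each other's starting nodes. Join the starting node of type $a$ to $N_a$. Each supply has weight at least $8-\delta$, so a path that passes a second supply is above level $7$, the largest threshold. Lemma~\ref{lem:route} is unaffected, and so the theorem holds in that model too.
\end{remark}

\section{Computational Complexity for General Costs}\label{sec:general}

For one type, the algorithm of~\cite{KD} extends beyond quadratic costs. Theorem~\ref{th:two} does not extend in the same way, unless all of PPAD is solvable in polynomial time.

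\begin{theorem}\label{th:general}
For two equally likely types and piecewise quadratic costs satisfying Assumption~\ref{ass:cost}, finding an $\eps$-NE, with $\eps$ given in binary, is PPAD-complete. This holds even if all $d_j=1$, the values are distinct, and each cost function has at most two pieces.
\end{theorem}

Here the network will evaluate an acyclic monotone circuit whose inputs are $-u_1$ and $u_2$. Negation and feedback come from the equations that determine the two payoffs.

\subsection{Monotone Circuits}

Mehta~\cite[Theorem~14]{Meh} proves that it is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for $\max$, $+$ and multiplication by a rational constant.

It suffices to find a rational $z\in[0,1]^2$ with $\|F(z)-z\|_\infty\le4/D$, for a large enough $D=2^{\poly}$. To see this, fix the argument that attains each $\max$ gate at $z$, and minimize $\|F(z')-z'\|_\infty$ over the points $z'\in[0,1]^2$ consistent with these choices. This is a linear program. Its optimum has polynomial bit length, independently of $D$, and is at most $4/D$, so it is $0$.

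\begin{lemma}\label{lem:circuit}
In polynomial time one can construct such an integer $D$ and a circuit with integer constants and gates $+$ and $\max$ only, whose four outputs $g_1^\oplus,g_1^\ominus,g_2^\oplus,g_2^\ominus$ satisfy
\[
g_a(z):=g_a^\oplus(z)-g_a^\ominus(z)=D\,(F_a(z)-z_a).
\]
\end{lemma}

\begin{proof}
Order the gates topologically, and scale each by the product of the denominators that have appeared up to it. Let $D$ be a large multiple of the product of all denominators. Implement multiplication by integers through repeated doubling. This computes $D(F(z)-z)$ with integer constants and gates $+$, $-$ and $\max$. Now represent each value as a difference $s-t$ of two values. Sums and differences of such pairs need only additions, and $\max\{s-t,s'-t'\}=\max\{s+t',s'+t\}-(t+t')$. \qed
\end{proof}

Let $\Lambda=2^{\poly}\ge1$ bound the absolute values of all gates of this circuit on $[0,1]^2$, and put $\kappa=1/(100\Lambda^2)$. Multiply all constants by $\kappa$. On input $\kappa z$, each gate of the \emph{scaled circuit} takes $\kappa$ times its former value.

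\subsection{The Network}

We use owners, thresholds and supplies as before, and levels are measured in their original units. The network has ownerless defenders $J_1,\dots,J_M$, called \emph{junctions}. The \emph{signal} of a junction is its exit level for type 2 minus its exit level for type 1.

Junction $J_1$ belongs to $N_1$ and has a $(2,2)$-supply. Junction $J_2$ belongs to $N_2$ and has a $(1,2)$-supply. Their intended pairs of levels are $(u_1,2)$ and $(2,u_2)$, with signals $2-u_1$ and $u_2-2$.

Each later junction $J_m$ has height $h_m=10m$ and two \emph{feeders}. A feeder is either a supply at $J_m$ or an $a$-\emph{step}. An $a$-step has owner $a$ and threshold $h_m$, and is adjacent only to $J_m$ and to one earlier junction, which it \emph{reads}. Each feeder makes an \emph{offer}, the pair of levels it is meant to deliver:
\begin{itemize}
\item a $(1,T)$-supply offers $(T,\infty)$, and a $(2,T)$-supply offers $(\infty,T)$;
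\item if the junction read has intended signal $s$, a 1-step offers $(h_m,h_m+s)$, and a 2-step offers $(h_m-s,h_m)$.
\end{itemize}
The intended levels of $J_m$ are the coordinatewise minimum of its two offers. This yields the following operations.

\begin{center}
\begin{tabular}{l|l}
feeders of $J_m$ & \ intended signal\\ \hline
$(1,h_m)$-supply, $(2,h_m+c)$-supply & \ $c$\\
1-steps reading $s$ and $s'$ & \ $\min\{s,s'\}$\\
2-steps reading $s$ and $s'$ & \ $\max\{s,s'\}$\\
1-step reading $s$, $(1,h_m-c)$-supply, where $c\ge0$ & \ $s+c$\\
2-step reading $s$, $(2,h_m-c)$-supply, where $c\ge0$ & \ $s-c$\\
2-step reading $s\ge0$, 1-step reading $s'\le0$ & \ $s+s'$
\end{tabular}
\end{center}

Use these operations to compute $\kappa z_1$ and $\kappa z_2$, where
\begin{equation}\label{eq:z}
z_1=\clip(-u_1/\kappa),\qquad z_2=\clip(u_2/\kappa),
\end{equation}
and then to evaluate the scaled circuit, forming each sum as $(s+1)+(s'-1)$. If $|u_1|,|u_2|\le2$, then all intended signals lie in $[-4,4]$, and all finite coordinates of offers to $J_m$ are within $4$ of $h_m$.

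Let $h=10(M+1)$. For each output $g_a^\oplus$ or $g_a^\ominus$, attach a path of two new nodes to its junction. The first is a step with owner $3-a$ and threshold $h$. The second is a \emph{terminal} $j$ with owner $a$ and threshold $h-\ln p_j$, where $p_j=1/4$ for $g_a^\oplus$ and $p_j=3/4$ for $g_a^\ominus$. Finally, add an \emph{anchor}, which is isolated in $G$ and belongs to $N_1\cap N_2$. Every component of $G$ meets both entry sets, so $G_1$ and $G_2$ are connected.

Let $\tau>0$ be a parameter. Choose distinct rational values such that $\ln b_{aj}$ is within $\tau$ of $T_j$ if $a$ owns $j$, of $\ln(1/2)$ if $j$ is the anchor, and of $\ln(1/4)$ otherwise. For small $\tau$, all values are below $\beta=3^{h+2}$. Let all $d_j=1$. The anchor has marginal cost $4x$, and every other defender has
\[
c_j'(x)=\mu_jx+4\beta\Big(x-1+\frac1{4\beta}\Big)^+ .
\]
Here $\mu_j$ is a rational within $\tau$ of $e^{-h}/2$ for a terminal, and $\mu_j=\mu:=\kappa/(10n\beta)$ otherwise. Assumption~\ref{ass:cost} holds, and all slopes lie between $\mu$ and $4\beta+1$.

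Call a quantity \emph{negligible} if its absolute value is at most $2^{P}\tau$, where $P$ is a polynomial in the size of the circuit for $F$ and does not depend on $\tau$. Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a negligible error. We take $\tau=2^{-\poly}$ so small that Lemma~\ref{lem:eq} applies and every negligible quantity below is less than $\kappa/100$. Set $\eps=\tau^2$ and fix an $\eps$-NE.

\subsection{Equilibria Give Fixed Points}

\begin{lemma}\label{lem:payoff}
For both types, $1/3\le U_a\le2$. With $u_a=\ln U_a$, every junction has negligible weight, and every node owned by $a$ has $y_j\approx(T_j-\inl_a(j))^+$. Moreover,
\begin{equation}\label{eq:U}
U_a\approx\sum_{j\text{ terminal of }a}\frac{x_j(1-x_j)}{p_j}+\xi_a+\zeta_a,
\end{equation}
where $0\le\xi_a\le\kappa/20$, and $\zeta_a\ge0$ is negligible if $U_a\ge0.6$.
\end{lemma}

\begin{proof}
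By Lemma~\ref{lem:eq}(a), the anchor invests $\lesssim1/4$, so $U_a\gtrsim3/8$. If $a$ uses $j$, then $b_{aj}(1-x_j)\ge1/3$ by Lemma~\ref{lem:eq}(b). So $a$ uses only the anchor and her own nodes, and these have $x_j\le1-1/(3\beta)$. Unused nodes have negligible $x_j$. Thus every $x_j$ lies in the first piece of $c_j$. The claims about weights follow from~\eqref{eq:level}, because a value near $1/4$ is less than $U_a$ and contributes $0$ to the maximum.

If $a$ owns $j$, then the other type does not use $j$, so $\omega_{aj}\approx2w_j\approx2\mu_jx_j$. The term of $j$ in the payoff~\eqref{eq:payoffs} of $a$ is then $\approx2\mu_jb_{aj}x_j(1-x_j)$. For a terminal, $2\mu_jb_{aj}\approx1/p_j$. Over the other nodes owned by $a$, these expressions sum to some $\xi_a\le n\mu\beta/2=\kappa/20$. Let $\zeta_a\lesssim1/2$ be the term of the anchor. All remaining terms are negligible, which proves~\eqref{eq:U}. If $U_a\ge0.6$, then $a$ does not use the anchor. Lastly, the two terminals contribute at most $1+1/3$, so $U_a\le2$. \qed
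\end{proof}

\begin{lemma}\label{lem:eval}
Every junction has its intended levels, up to a negligible error.
\end{lemma}

\begin{proof}
We have $|u_a|\le\ln3$, and every supply has threshold at least $2$. So each supply delivers its owner at $\approx$ its threshold. Supplies and terminals are leaves of $G$, so they occur on a path only as its first or last defender.

Both levels at $J_1$ and at $J_2$ are $\lesssim2$, so any step reading them has weight at least $27$. A path of type 2 to $J_1$ comes through its supply or through such a step. Hence $J_1$ has levels $\approx(u_1,2)$. The case of $J_2$ is symmetric.

Let $m\ge3$, and assume the claim for all earlier junctions. Their levels are $\lesssim h_m-6$. Consider a step that reads $J_i$ and feeds $J_{m'}$, where $i<m\le m'$. Its owner $a$ enters it at level at most $\outl_a(J_i)$, so its weight is $\gtrsim h_{m'}-\outl_a(J_i)$. A path of either type that comes from $J_i$ therefore leaves the step at a level $\gtrsim$ the corresponding coordinate of its offer.

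Now take any path that visits a junction of index at least $m$, and let $J_{m'}$ be the first such junction on it. The path enters $J_{m'}$ through a supply of its own type, or through a step from some $J_i$ with $i<m$. Its level there is $\gtrsim$ the offer, which is at least $h_{m'}-4$.

In particular, both levels at $J_m$ are $\gtrsim h_m-4$, which exceeds all levels at earlier junctions. By~\eqref{eq:bellman}, each step feeding $J_m$ thus takes its entry levels from the junction it reads, and so delivers $\approx$ its offer. The best offer to $J_m$ is at most $h_m+4$ in each coordinate, while paths with $m'>m$ have level $\gtrsim h_m+6$. This proves the claim for $J_m$.

Each round of the induction multiplies the error bound by a constant. There are polynomially many rounds, so the errors stay negligible. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:general}]
Membership in PPAD is Lemma~\ref{lem:ppad}. For hardness, define $z$ by~\eqref{eq:z}. A terminal and its step can be reached only through their junction. By Lemma~\ref{lem:eval}, the owner of the terminal $j$ of an output $g$ enters it at level $\approx h-s$, where $s=\kappa g(z)$ if the owner is type 1, and $s=-\kappa g(z)$ if it is type 2. Here $|s|\le\kappa\Lambda\le1/100$. So $1-x_j\approx p_je^{-s}$, and by Taylor's theorem
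\[
\frac{x_j(1-x_j)}{p_j}\approx e^{-s}-p_je^{-2s}=1-p_j+(2p_j-1)s\pm\frac{\kappa}{40}.
\]
The coefficient $2p_j-1$ is $-1/2$ for $g_a^\oplus$ and $1/2$ for $g_a^\ominus$. By~\eqref{eq:U}, both $U_a\ge0.9$. So both $\zeta_a$ are negligible, and
\[
U_1=1-\frac{\kappa g_1(z)}2\pm\frac\kappa5,\qquad U_2=1+\frac{\kappa g_2(z)}2\pm\frac\kappa5 .
\]
We have $|U_a-1|\le2\kappa\Lambda$, so $|\ln U_a-(U_a-1)|\le(2\kappa\Lambda)^2=\kappa/25$. Hence
\[
-u_1/\kappa=g_1(z)/2\pm1/2,\qquad u_2/\kappa=g_2(z)/2\pm1/2 .
\]
If $g_a(z)>3$, then $z_a=1$ by~\eqref{eq:z}, and so $g_a(z)=D(F_a(z)-1)\le0$, a contradiction. If $g_a(z)<-3$, then $z_a=0$, and so $g_a(z)\ge0$, again a contradiction. Therefore $\|F(z)-z\|_\infty\le3/D$.

The payoffs $U_a$ can be computed from $x$, and $F$ is $2^{\poly}$-Lipschitz. So in polynomial time we can round $z$ to a rational point of $[0,1]^2$ that $F$ moves by at most $4/D$. \qed
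\end{proof}

\section{Conclusions}

Efficient computation of approximate equilibria of attack and defense games on networks survives very little uncertainty about the attacker's entry nodes and values. Unless PPAD is solvable in polynomial time, the largest tractable number of types is two for quadratic costs and one for piecewise quadratic costs.

Two questions remain. The proof of Theorem~\ref{th:general} needs exponentially small $\eps$, and we do not know whether two types with general costs are hard at inverse polynomial accuracy. The proof of Theorem~\ref{th:three} gives each type her own entry nodes, and we do not know the complexity, for quadratic costs, of three types that share two sets of entry nodes.

\end{document}
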